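# Uplift Modeling from Separate Labels of a Single Policy: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

*Uplift modeling* asks how much a treatment changes the outcome of an individual with given features. When treatments and outcomes are recorded in separate samples, existing uplift methods need two treatment policies that differ at every feature value. We show that one unknown policy can be enough. If the outcome regressions are $\beta$-Hölder, the uplift at a point is identifiable exactly when the policy is not $\beta$-Hölder, up to null sets, on any neighborhood of that point.

We then consider bounded outcomes, a feature density bounded above and below on $[0,1]^d$, and a $\gamma$-Hölder uplift with $\gamma\ge\beta$. For policies of exact smoothness $\alpha<\beta$, we determine the minimax mean squared error up to constants for all pairs of sample sizes. The estimator uses the feature density in general, but does not need it when, for example, the sample sizes are equal and $\alpha+\beta\ge d/2$. If the policy is drawn independently of the outcome model and has weakly correlated fine details, the threshold moves from $\beta$ to $\beta+d/2$. In this case we determine the minimax rate for equal sample sizes and an unknown density. For such policies with $\alpha<d/2$, the baseline outcome needs no smoothness at all.

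## 1 Introduction

An advertiser wants to know which customers buy more because of an advertisement, and a physician wants to know which patients benefit from a drug. Both need the *individual uplift*, the change in expected outcome that a treatment causes at given features.

The usual training data carry two labels per individual, the treatment and the outcome. Often these are held in records that cannot be linked. Yamane et al. [1] called such data *separately labeled samples*. They showed that the uplift can be recovered if the samples are collected under two policies whose treatment probabilities differ everywhere. Their error bound is proportional to $W^{-2}$, where $W$ is the smallest gap between the policies, and they note that identification fails when the policies coincide.

A second policy is a substantial requirement. It must change the treatment probability of every type of individual while leaving the response mechanism unchanged. Many organizations only have records of the one policy they ran.

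In this paper, we show that a policy can serve as its own comparison. If its treatment probability varies over short distances while the responses vary slowly, the fine details of the mean outcome are those of the policy multiplied by the uplift. We first characterize when this identifies the uplift (Theorem 1). We then construct a direct estimator and prove that it is minimax optimal for policies that are rougher than the outcome regressions at every location and scale (Theorem 2). Finally, for a class of randomly drawn policies, we obtain optimal rates even when the policy is smoother than the outcome regressions (Theorem 3).

## 2 Problem Setting

Let $x\in[0,1]^d$ be the features, $t\in\{-1,1\}$ the treatment, and $y\in[-1,1]$ the outcome. Define the *uplift*, the *baseline* and the centered *policy* by

$$u(x)=\mathbf E[y\mid x,t=1]-\mathbf E[y\mid x,t=-1],$$

$$\mu(x)=\tfrac12\big(\mathbf E[y\mid x,t=1]+\mathbf E[y\mid x,t=-1]\big),\qquad \pi(x)=p(t=1\mid x)-\tfrac12 .$$

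Under unconfoundedness, $u$ is the conditional average treatment effect. We observe two independent samples from one population:

$$\{(x_i,y_i)\}_{i=1}^{n}\overset{\text{i.i.d.}}{\sim}p(x,y),\qquad \{(\tilde x_i,t_i)\}_{i=1}^{\tilde n}\overset{\text{i.i.d.}}{\sim}p(x,t).$$

They are related by

$$m(x):=\mathbf E[y\mid x]=\mu(x)+u(x)\pi(x).\tag{1}$$

Fix $L\ge1$ and assume $1/L\le p(x)\le L$. The loss is $\mathrm{MSE}(\hat u)=\int(\hat u-u)^2p\,dx$.

**Outcomes.** Let $\mathcal O$ be the set of outcome laws with $\|\mu\|_{C^\beta}\le L$ and $\|u\|_{C^\gamma}\le L$, where $0\le\beta\le\gamma$ and $\gamma>0$. Here $C^\beta$ is the Hölder space, with Lipschitz derivatives of order $\beta-1$ when $\beta$ is a positive integer. For $\beta=0$ it is the space of bounded measurable functions.

**Policies.** All cubes are axis-parallel. Write $\|f\|_Q^2=|Q|^{-1}\int_Qf^2$, and let $\mathcal P_k$ be the polynomials of degree at most $k$. For $\alpha>0$, a policy has *exact smoothness* $\alpha$, written $\pi\in\mathcal R_\alpha$, if every cube $Q\subseteq[0,1]^d$ of side $\ell$ satisfies

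$$c_0\ell^\alpha\le\inf_{P\in\mathcal P_\alpha}\|\pi-P\|_Q\le\inf_{P\in\mathcal P_\alpha}\sup_Q|\pi-P|\le L\ell^\alpha.\tag{2}$$

This is a local form of the self-similarity conditions used for confidence bands [13]. The lower inequality takes the place of the policy gap $W$. We fix $c_0>0$ small enough in terms of $(d,\alpha,L)$ that the class contains the policies of Appendix F. The constants $c,C$ and those implicit in $\asymp$ depend only on $d,\alpha,\beta,\gamma,L,c_0$.

**Remark on the problem setting:** Later work on separate labels [2, 3] retains two policies. With one population, the problem is one of ecological inference, where one generally obtains only bounds unless an exclusion or functional-form restriction is imposed [4].

Identification through irregularity is an established idea. Regression discontinuity and kink designs use it at a known threshold [5, 6], and spatial statistics uses exposures that vary on a finer scale than confounders [7]. The closest result we know is that of Datta and Stein [8]. They characterize when a constant slope between Gaussian random fields is consistently estimable, and their threshold has the same shift by $d/2$ as Theorem 3. Our contribution is the minimax rate for a heterogeneous effect, with a worst-case baseline and a policy seen only through a separate sample of binary labels.

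For jointly labeled data, minimax rates are due to Kennedy et al. [9]; see also [10, 11].

## 3 Naive Estimators

The two-policy ratio of [1] becomes $0/0$ here. Eq. (1) suggests estimating $\pi$ and then regressing $y$ locally on the estimate, with a polynomial term to absorb $\mu$.

On a cube of side $h$, the policy has a nonpolynomial part of size $h^\alpha$, and the baseline has one of size $O(h^\beta)$. A small bias therefore calls for a small $h$. However, the noise in a local policy estimate is of order $(\tilde nh^d)^{-1/2}$. In one of the two regimes of Theorem 2, this noise exceeds $h^\alpha$ at the optimal $h$. We therefore pool unbiased cross-products over many cubes, without requiring an accurate policy estimate on any of them.

## 4 Proposed Method

### 4.1 Identification of the Individual Uplift

Our first result allows any number of policies. Call $u(x_0)$ *identifiable* if any two laws in $\mathcal O$ that produce the same separately labeled distributions agree on $u(x_0)$.

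**Theorem 1.** *Let $0<\beta\le\gamma$. Suppose that $K\ge1$ populations share an outcome law and have positive feature densities and measurable policies $\pi_1,\dots,\pi_K$. Then $u(x_0)$ is identifiable if and only if there is no neighborhood of $x_0$ on which all the $\pi_k$ agree almost everywhere with one $C^\beta$ function.*

See Appendix A for the proof. Thus differences between policies and irregularity within a policy are the only sources of identification in this model. From now on $K=1$.

### 4.2 Removal of the Baseline

Set $r=\lceil\max(\gamma,\alpha+d/2)\rceil$ and choose dyadic lengths $h\le H$. Divide $[0,1]^d$ into *windows* of side $H$, each window into $D=(H/h)^d$ *cells* of side $h$, and each cell into *subcells* of side $h/b$, for an integer constant $b$. We work in one window $B$, with the norm $\|\cdot\|=\|\cdot\|_B$ and its inner product.

Let $\mathcal V$ consist of the functions on $B$ that belong to $\mathcal P_{3r}$ on each subcell and are orthogonal to $\mathcal P_{3r}$ on each cell. This is a multiwavelet space [14] of dimension at most $CD$. Let $\Pi$ be the orthogonal projection onto it. From $N$ pairs $(x_i,z_i)$ we form a statistic $\hat T\in\mathcal V$, linear in the labels, in one of two ways.

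**Known density.** Define $\hat T$ by

$$\langle\hat T,w\rangle=\frac1{NH^d}\sum_{i:\,x_i\in B}\frac{z_iw(x_i)}{p(x_i)}\qquad(w\in\mathcal V).$$

**Unknown density.** Form $\lfloor N/n_0\rfloor$ batches of size $n_0=\lceil A(b/h)^d\rceil$, where $A$ is a large constant depending on $b$. This requires $N\ge n_0$. Let $\phi_S$ be a $\|\cdot\|_S$-orthonormal basis of $\mathcal P_{3r}$. Within a batch, call a cell *good* if each of its subcells $S$ contains at most $2Ln_0|S|$ points and

$$\frac1{n_0|S|}\sum_{x_i\in S}\phi_S(x_i)\phi_S(x_i)^\top\succeq\frac1{2L}I.$$

On good cells, let $\hat F$ be the least-squares fit from $\mathcal P_{3r}$ on each subcell. Set $\hat F=0$ on the other cells. Let $\hat T$ be the average of $\Pi\hat F$ over the batches.

**Lemma 1.** *Suppose that the pairs are i.i.d., $x_i\sim p$, $|z_i|\le1$, and $\mathbf E[z_i\mid x_i]=F(x_i)$. In either construction $\mathbf E\hat T=TF$, where $T:L^2(B)\to\mathcal V$ is linear and does not depend on $N$. Moreover:*

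1. *$\|TF\|_Q\le C_1\|F\|_Q$ on each cell $Q$, with $C_1$ independent of $b$.*
2. *If $F\in\mathcal P_{3r}$ on each subcell of $Q$, then $TF=c_Q\Pi F$ on $Q$, where $c_Q\in[1/2,1]$. In particular, $T$ annihilates $\mathcal P_{3r}$ on each cell.*
3. *$\operatorname{Var}\langle\hat T,w\rangle\le C\|w\|^2/(NH^d)$ for $w\in\mathcal V$.*

The operator $T$ suppresses a smooth baseline. The next lemma shows that it retains the policy.

**Lemma 2.** *Let $b$ be a sufficiently large constant, and let $H/h$ exceed a sufficiently large constant. There is a constant $\lambda>0$ such that, for all $\pi\in\mathcal R_\alpha$ and $f\in\mathcal P_{2r}$,*

$$\lambda\|f\|^2\le h^{-2\alpha}\|T(f\pi)\|^2\le C\|f\|^2 .$$

Proofs are in Appendices B and C.

### 4.3 Direct Estimation from Cross-Products

Split each sample into halves $j=1,2$, as in split-sample instrumental variables [12]. For a polynomial $f$, let $Y_j(f)$ and $Z_j(f)$ be the statistic $\hat T$ computed from the labels $f(x)y$ and $f(x)t/2$, respectively, with labels outside $B$ set to zero. Their means are $T(fm)$ and $T(f\pi)$. Define the bilinear forms

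$$\hat M_0(f,g)=\frac{\langle Z_1(f),Z_2(g)\rangle}{h^{2\alpha}},\quad \hat M_1(f,g)=\frac{\langle Y_1(f),Z_1(g)\rangle}{h^{2\alpha}},\quad \hat M_2(f,g)=\frac{\langle Y_1(f),Y_2(g)\rangle}{h^{2\alpha}}.$$

The forms $\hat M_0,\hat M_2$ act on $\mathcal P_r\times\mathcal P_r$, and $\hat M_1$ acts on $\mathcal P_r\times\mathcal P_{2r}$.

Call $(q,\Gamma)$ *admissible* if $q\in\mathcal P_r$ and $\Gamma$ is a symmetric bilinear form on $\mathcal P_{2r}$ with $\Gamma(f,f)\ge\lambda\|f\|^2$. Here $q$ models the uplift, and $\Gamma$ models the strength of the policy's details. For a target accuracy $\varepsilon$ and $\kappa=\sqrt{\tilde n/n}$, put

$$\Delta_0=\kappa\|\hat M_0-\Gamma\|_{\rm op},\qquad \Delta_1=\|\hat M_1-\Gamma(q\,\cdot,\cdot)\|_{\rm op},\qquad \Delta_2=\frac{\|\hat M_2-\Gamma(q\,\cdot,q\,\cdot)\|_{\rm op}}{\kappa+\varepsilon+\|q\|}.$$

Our estimate on $B$ is $\hat u=\hat q$, where $(\hat q,\hat\Gamma)$ solves

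$$\min_{(q,\Gamma)\text{ admissible}}\ \max(\Delta_0,\Delta_1,\Delta_2)\tag{3}$$

to within $\varepsilon$. The dimension of this problem does not grow with the sample sizes.

**Lemma 3.** *Let $(q_1,\Gamma_1)$ and $(q_2,\Gamma_2)$ be admissible.*

1. *If both have $\Delta_0,\Delta_1\le\delta$, then $\|q_1-q_2\|\le C\delta(1+\|q_2\|/\kappa)$.*
2. *If both also have $\Delta_2\le\delta$, then $\|q_1-q_2\|\le C(\delta+\varepsilon)$.*

See Appendix D. Part 2 is uniform in $\kappa$ and allows the uplift to vanish or change sign. It lets abundant outcome labels reveal details of the policy that the treatment labels cannot resolve.

**Remark on model selection:** The tuning uses the parameters of the classes. We do not address adaptation to them.

## 5 Theoretical Analysis

For $\alpha<\beta$, write $s=\beta-\alpha$ and

$$\nu_1=2+\frac d\gamma+\frac{2\alpha}s,\qquad \nu_2=2+\frac d\gamma+\frac{4\alpha+d}s .$$

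**Theorem 2.** *Let $0<\alpha<\beta\le\gamma$. For every known density $p$ with $1/L\le p\le L$ and all $n,\tilde n\ge1$,*

$$\inf_{\hat u}\ \sup_{\pi\in\mathcal R_\alpha,\ \mathcal O}\mathbf E\,\mathrm{MSE}(\hat u)\asymp\varepsilon^2,\qquad \varepsilon=\max\Big\{(n\wedge\tilde n)^{-1/\nu_1},\ (n\tilde n)^{-1/\nu_2}\Big\}.$$

*For small $\varepsilon$, estimator (3) with $H\asymp\varepsilon^{1/\gamma}$ and $h\asymp\varepsilon^{1/s}$ attains this rate. It does so without knowing $p$ whenever $(n\wedge\tilde n)\varepsilon^{d/s}\ge1$, in particular when $n=\tilde n$ and $\alpha+\beta\ge d/2$.*

*If instead $\alpha>\beta$, the minimax risk is bounded away from zero.*

The proof is in Appendices E–G. The theorem has three consequences.

**Not knowing the policy can be free.** The lower bound $n^{-2/\nu_1}$ holds even if $\pi$ is known. For $n=\tilde n$, it is attainable with an unknown policy exactly when $s\ge d\gamma/(2\gamma+d)$. For example, $d=1$, $\alpha=1/2$ and $\beta=\gamma=2$ give a mean squared error of order $n^{-12/19}$.

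**The two kinds of labels are equally valuable.** The rate is symmetric in $n$ and $\tilde n$, although the model is not. In the second regime only their product matters. A similar product appears in likelihood-free testing [15].

**Very rough policies nearly compensate for unlinked labels.** For $n=\tilde n$, letting $\alpha\downarrow0$ in the exponents gives

$$\varepsilon=\max\Big\{n^{-1/(2+d/\gamma)},\ n^{-1/(1+d/(2\gamma)+d/(2\beta))}\Big\}.$$

This is also the limit of the pointwise minimax rate for jointly labeled data in [9], including the location of its phase transition.

## 6 Smoother Policies and More General Baselines

When $\alpha>\beta$, a worst-case baseline can imitate the policy. Imitation is harder if the fine details of the policy are random and unrelated to the outcomes.

Call a distribution on $\mathcal R_\alpha$ *diffuse* if

$$\mathbf E\Big(\int\pi g\Big)^2\le L^2h^{2\alpha+d}\int g^2\tag{4}$$

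for every dyadic $h$ and every $g\in L^2$ that is orthogonal to $\mathcal P_{\alpha+d/2}$ on each cube of the grid of side $h$. Condition (2) already gives this bound without the factor $h^d$. That factor says that the details at scale $h$ are spread over about $h^{-d}$ directions. Appendix F gives an example with independent random coefficients.

The outcome law is now fixed first. One policy is then drawn, is used for the whole population, and is not disclosed to the learner.

**Theorem 3.** *Let $\alpha,\gamma>0$, $0\le\beta\le\gamma$ and $n=\tilde n$. Let $\mathfrak R_n$ be the minimax value of $\mathbf E\,\mathrm{MSE}(\hat u)$ over outcome laws in $\mathcal O$, densities with $1/L\le p\le L$, and diffuse distributions on $\mathcal R_\alpha$, all unknown. The expectation includes the draw of the policy. If $\alpha<\beta+d/2$, then*

$$\mathfrak R_n\asymp n_{\rm eff}^{-2\gamma/(2\gamma+d)},\qquad n_{\rm eff}=n^{\frac{2\beta+d-2\alpha}{2\max(\alpha,\beta)+d}},$$

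*and for large $n$ this rate is attained by (3) with $\Delta_2$ omitted. If $\alpha>\beta+d/2$, then $\mathfrak R_n$ is bounded away from zero.*

The proof is in Appendices E, F and H. The rate is that of ordinary regression on $n_{\rm eff}$ direct observations of the uplift. With $\beta=0$, the baseline is an arbitrary bounded function and $n_{\rm eff}=n^{(d-2\alpha)/(d+2\alpha)}$. For fixed $\alpha$, this exponent tends to one as the dimension grows.

There is no conflict with Theorem 1, because the indistinguishable alternative constructed there depends on the realized policy.

## 7 Conclusion

We characterized when separately labeled samples identify the individual uplift under smooth outcome regressions, and we obtained matching upper and lower bounds for a single policy. The threshold on the policy's exact smoothness is $\beta$ in the worst case and $\beta+d/2$ for diffuse random policies. The rates at these two boundaries, adaptation, and the unknown-density case outside the range given in Theorem 2 remain open.

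# Appendix

We use two facts about polynomials of bounded degree on a cube $Q$ of side $\ell$. Both follow from scaling and compactness:

$$\sup_Q|\partial^jf|\le C\ell^{-|j|}\|f\|_Q,\qquad \|fg\|_Q\asymp\|f\|_Q\|g\|_Q .$$

## A Proof of Theorem 1

Suppose that two observationally equivalent laws differ by $\mu'$ in baseline and by $v$ in uplift, with $v(x_0)\ne0$. By (1), $\mu'+v\pi_k=0$ almost everywhere for every $k$. Near $x_0$, every $\pi_k$ therefore equals the $C^\beta$ function $-\mu'/v$ almost everywhere.

Conversely, suppose that every $\pi_k$ equals $f\in C^\beta$ almost everywhere on a neighborhood of $x_0$. Take a small smooth $v$ supported there, with $v(x_0)\neq0$. For outcomes $y\in\{-1,1\}$, the pairs $(\mu,u)=(0,0)$ and $(-vf,v)$ define laws in $\mathcal O$. Under both, $y$ is uniform given $x$ in every population. ∎

## B Proof of Lemma 1

With a known density, $T=\Pi$, so parts 1 and 2 are immediate. The variance is at most $N^{-1}H^{-2d}\int_Bw^2/p$, which gives part 3.

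With an unknown density, the Gram matrix of a subcell has expectation at least $I/L$, and its count divided by $n_0|S|$ has expectation at most $L$. The matrix entries and this normalized count have variances at most $C/A$. By Chebyshev's inequality and a union bound over $b^d$ subcells, each cell is good with probability $c_Q\ge1/2$ when $A$ is large.

On a subcell $S$ of a good cell,

$$\sup_S|\hat F|\le\frac{C}{n_0|S|}\sum_{x_i\in S}|z_i|,\tag{5}$$

with $C$ independent of $b$ and $A$. By linearity, $\mathbf E\hat F$ is unchanged if $z_i$ is replaced by $F(x_i)$. This defines $TF=\Pi\,\mathbf E\hat F$ for all $F\in L^2(B)$. By (5), $\sup_S|\mathbf E\hat F|\le C\|F\|_S$, which proves part 1. Least squares reproduces polynomials on good cells, which proves part 2.

By (5) and the bound on the counts, $|\hat F|\le C$. Replacing one observation changes $\hat F$ only on the cells $Q,Q'$ containing the old and new points. It therefore changes $\langle\hat F,w\rangle$ by at most $C(\|w\|_Q+\|w\|_{Q'})/D$, where $w=0$ outside $B$. The Efron–Stein inequality bounds the variance for one batch by

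$$Cn_0h^dD^{-2}\sum_Q\|w\|_Q^2\le C\|w\|^2/D .$$

Averaging over $\lfloor N/n_0\rfloor\asymp Nh^d$ batches gives part 3. ∎

## C Proof of Lemma 2

On each cell, subtract from $\pi$ its approximant in (2). The product of that approximant with $f$ lies in $\mathcal P_{3r}$, so Lemma 1 gives the upper bound.

For the lower bound, we first raise the degree in (2). Let $P$ be the $L^2$ projection of $\pi$ onto $\mathcal P_{3r}$ on a cell $Q$, and let $k=\lfloor\alpha\rfloor$. Since $P$ is within $Lh^\alpha$ of $\mathcal P_k$ in $\|\cdot\|_Q$, its derivatives of order $k+1$ are at most $Ch^{\alpha-k-1}$. Applying (2) to a subcube of side $\eta h$ gives

$$c_0(\eta h)^\alpha\le\eta^{-d/2}\|\pi-P\|_Q+C\eta^{k+1}h^\alpha .$$

As $k+1>\alpha$, a small constant $\eta$ yields $\|\pi-P\|_Q\ge c_1h^\alpha$, with $c_1>0$ independent of $b$.

Let $F$ be a subcellwise polynomial of degree at most $\alpha$ with $|\pi-F|\le L(h/b)^\alpha$. Then $\|\Pi F\|_Q$ is the distance from $F$ to $\mathcal P_{3r}$ on $Q$. By Lemma 1, for large $b$,

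$$\|T\pi\|_Q\ge\tfrac12c_1h^\alpha-(\tfrac12+C_1)L(h/b)^\alpha\ge\tfrac14c_1h^\alpha .$$

Let $\bar f$ equal, on each cell, the value of $f$ at its center. Then $|f-\bar f|\le C(h/H)\|f\|$. The argument for the upper bound gives $\|T((f-\bar f)\pi)\|\le C(h/H)h^\alpha\|f\|$. Since $T$ acts cell by cell,

$$\|T(f\pi)\|\ge\tfrac14c_1h^\alpha\|\bar f\|-C(h/H)h^\alpha\|f\|\ge\tfrac18c_1h^\alpha\|f\|$$

when $H/h$ is large. ∎

## D Proof of Lemma 3

Let $v=q_1-q_2$. The identity

$$\Gamma_1(v,v)=[\Gamma_1(q_1,v)-\Gamma_2(q_2,v)]-[\Gamma_1(q_2,v)-\Gamma_2(q_2,v)]$$

gives $\lambda\|v\|^2\le2\delta\|v\|+2\delta\kappa^{-1}\|q_2\|\|v\|$. This is part 1.

For part 2, assume by symmetry that $\|q_1\|\ge\|q_2\|$. The claim is immediate if $\|q_1\|\le\varepsilon$, and follows from part 1 if $\|q_1\|\le\kappa$. Otherwise $\kappa+\varepsilon+\|q_1\|\le3\|q_1\|$. Because $\Gamma_1$ and $\Gamma_2$ are symmetric,

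$$\Gamma_1(q_1v,q_1v)=[\Gamma_1(q_1q_1,q_1v)-\Gamma_2(q_2q_1,q_2v)]-[\Gamma_1(q_1v,q_1q_2)-\Gamma_2(q_2v,q_1q_2)].$$

The first bracket compares two fits to $\hat M_2(q_1,v)$, and the second compares two fits to $\hat M_1(v,q_1q_2)$. Each is at most $C\delta\|q_1\|^2\|v\|$ in absolute value. The left side is at least $\lambda\|q_1v\|^2\ge c\|q_1\|^2\|v\|^2$. Hence $\|v\|\le C\delta$. ∎

## E Upper Bounds in Theorems 2 and 3

When the claimed rate exceeds a constant, $\hat u=0$ suffices. In both choices of parameters below, $h/H\to0$ as the rate tends to zero, so we may assume that Lemma 2 applies.

Fix a window and let $q$ be the Taylor polynomial of $u$ at its center. Then $|u-q|\le CH^\gamma$ and $\|q\|\le C$. Put

$$G(f,g)=h^{-2\alpha}\langle T(f\pi),T(g\pi)\rangle .$$

The pair $(q,G)$ is admissible. We show that each discrepancy used by the estimator has root mean square $O(\varepsilon)$ at this pair, with $H^\gamma\asymp\varepsilon$. Lemma 3 then gives $\mathbf E\|\hat q-u\|^2\le C\varepsilon^2$, and averaging over windows finishes the proof. Since the polynomial spaces have bounded dimension, it suffices to evaluate the forms at fixed $f,g$ of unit norm.

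**Bias.** For dyadic $\ell$, let $\pi_\ell$ be the $L^2$ projection of $\pi$ onto $\mathcal P_\alpha$ on each grid cube of side $\ell$. By (2), $|\pi-\pi_\ell|\le C\ell^\alpha$. For $f\in\mathcal P_r$, Eq. (1) gives

$$T(fm)-T(fq\pi)=R_H+\sum_{h\le\ell<H}R_\ell+R_*,$$

where

$$R_H=T\big(f\mu+f(u-q)\pi_H\big),\quad R_\ell=T\big(f(u-q)(\pi_\ell-\pi_{2\ell})\big),\quad R_*=T\big(f(u-q)(\pi-\pi_h)\big).$$

On each cell, $\mu$ and $u-q$ are within $Ch^\beta$ and $Ch^\gamma$ of $\mathcal P_r$, respectively. Lemma 1 and $\gamma\ge\beta$ give

$$\|R_H\|\le Ch^\beta,\qquad\|R_\ell\|\le Ch^\gamma\ell^\alpha,\qquad\|R_*\|\le CH^\gamma h^\alpha.\tag{6}$$

Consequently,

$$h^{-\alpha}\|T(fm)-T(fq\pi)\|\le C(h^{\beta-\alpha}+H^\gamma),\tag{7}$$

and $h^{-\alpha}\|T(fm)\|\le C\rho$, where $\rho=\|q\|+h^{\beta-\alpha}+H^\gamma$.

**Variance.** Suppose that $U,U'\in\mathcal V$ are independent and their covariances have operator norms at most $v,v'$. Expanding around the means gives

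$$\operatorname{Var}\langle U,U'\rangle\le v\|\mathbf EU'\|^2+v'\|\mathbf EU\|^2+vv'\dim\mathcal V .$$

Set $\sigma=(nH^dh^{2\alpha})^{-1/2}$ and $\tau=(\tilde nH^dh^{2\alpha})^{-1/2}$, so that $\sigma=\kappa\tau$. Given $\pi$, the standard deviations of $\hat M_0,\hat M_1,\hat M_2$ at $(f,g)$ are at most constants times

$$\tau+\tau^2\sqrt D,\qquad \sigma+\rho\tau+\sigma\tau\sqrt D,\qquad \rho\sigma+\sigma^2\sqrt D.\tag{8}$$

**Theorem 2.** With $H\asymp\varepsilon^{1/\gamma}$ and $h\asymp\varepsilon^{1/s}$,

$$\frac{\max(\sigma,\tau)^2}{\varepsilon^2}\asymp\frac1{(n\wedge\tilde n)\varepsilon^{\nu_1}}\le1,\qquad \frac{\sigma^2\tau^2D}{\varepsilon^2}\asymp\frac1{n\tilde n\varepsilon^{\nu_2}}\le1 .$$

Also $\rho\le C(\|q\|+\varepsilon)$. The quantities in (8) are therefore at most $C\varepsilon/\kappa$, $C\varepsilon$ and $C\varepsilon(\|q\|+\varepsilon+\kappa)$. By (7) and Lemma 2, the corresponding biases are $0$, $O(\varepsilon)$ and $O(\varepsilon(\|q\|+\varepsilon))$. All three discrepancies thus have root mean square $O(\varepsilon)$, and part 2 of Lemma 3 applies.

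If $(n\wedge\tilde n)\varepsilon^{d/s}\ge1$, take $h$ to be a large constant multiple of $\varepsilon^{1/s}$. Each half-sample then contains a batch, so $p$ is not needed. For $n=\tilde n$, this condition follows from $\nu_2\ge2d/s$, which holds when $\alpha+\beta\ge d/2$.

**Theorem 3.** Put $\nu=2\beta+d-2\alpha>0$ and choose

$$h\asymp n^{-1/(2\max(\alpha,\beta)+d)},\qquad H^{2\gamma+d}\asymp h^\nu,\qquad\varepsilon=H^\gamma.\tag{9}$$

Then $\varepsilon^2\asymp h^\nu/H^d$ is the claimed rate. Since $nh^d\to\infty$, the unknown-density construction is available. We have $\kappa=1$, $\sigma=\tau$, and

$$\sigma^2\le C\varepsilon^2,\qquad h^{2\beta-2\alpha}\tau^2\le C\varepsilon^2,\qquad\tau^2D\le C .$$

So the first two quantities in (8) are $O(\varepsilon)$. It remains to bound the bias of $\hat M_1$.

For a fixed unit vector $w\in\mathcal V$, the function $gT^*w$ has bounded norm and is orthogonal to $\mathcal P_r$ on each cell. Extend it by zero outside $B$. Then (4) gives

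$$\mathbf E\langle w,T(g\pi)\rangle^2\le Ch^{2\alpha}(h/H)^d.$$

For $h\le\ell\le H$, the vector $R_\ell$ lies in a subspace of dimension at most $C(H/\ell)^d$ that does not depend on $\pi$. The projection of $T(g\pi)$ onto this subspace has mean squared norm at most $Ch^{2\alpha}(h/\ell)^d$. Together with the deterministic bounds (6), this bounds the root mean square bias by a constant times

$$h^{\beta-\alpha}(h/H)^{d/2}+h^\gamma\sum_{h\le\ell<H}(\ell/h)^{\alpha-d/2}+H^\gamma .$$

The first term is $O(\varepsilon)$ by (9). The second is $O(H^\gamma)$ because $\alpha-d/2<\gamma$ and $\gamma>0$. Part 1 of Lemma 3, with $q_2=q$, completes the proof. ∎

## F A Family of Policies

Fix a nonzero smooth $\psi$ with compact support in $(0,1)^d$ and $|\psi|\le1$. Let $\psi_Q$ be its rescaling to a cube $Q$. For a large power of two $\Lambda$, call $\ell=1,\Lambda^{-1},\Lambda^{-2},\dots$ the *levels*, and let $\mathcal Q_\ell$ be the grid of side $\ell$. For signs $\xi_Q\in\{-1,1\}$, define

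$$\pi_\xi=c_2\sum_\ell\ell^\alpha\sum_{Q\in\mathcal Q_\ell}\xi_Q\psi_Q .$$

**Lemma 4.** *For suitable $\Lambda,c_2,c_3>0$ depending on $(d,\alpha,L)$, every $\pi_\xi$ satisfies $|\pi_\xi|\le1/8$ and (2) with constants $2c_3$ and $L/2$. With independent uniform signs, (4) holds.*

*Proof.* Let $k=\lfloor\alpha\rfloor$. On a cube of side $h$, the level-$\ell$ term is uniformly within

$$Cc_2\ell^\alpha\min\{1,(h/\ell)^{k+1}\}\tag{10}$$

of $\mathcal P_k$. Summing over levels gives the upper inequality for small $c_2$.

If the cube belongs to $\mathcal Q_h$ for a level $h$, its own term has distance $cc_2h^\alpha$ from $\mathcal P_k$, since $\psi$ is not a polynomial. By (10), the other levels contribute at most $Cc_2h^\alpha(\Lambda^{-\alpha}+\Lambda^{\alpha-k-1})$. For large $\Lambda$ this gives the lower inequality on grid cubes. Every cube of side $h$ contains a grid cube of side at least $h/(2\Lambda)$, so the inequality extends to all cubes.

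For $g$ as in (4), let $k'=\lfloor\alpha+d/2\rfloor$. When $\ell>h$, subtract the cellwise Taylor polynomials of $\psi_Q$. Independence of the signs and the Cauchy–Schwarz inequality give

$$\mathbf E\Big(\int\pi_\xi g\Big)^2\le Cc_2^2\sum_\ell\ell^{2\alpha+d}\min\{1,(h/\ell)^{2k'+2}\}\int g^2\le Cc_2^2h^{2\alpha+d}\int g^2.$$

A small $c_2$ gives (4) and $|\pi_\xi|\le1/8$. ∎

The smallness condition in Section 2 is $c_0\le c_3$.

## G Lower Bound in Theorem 2

Let $H$ and $h$ be the smallest levels with $H^\gamma\ge\varepsilon$ and $h^s\ge\varepsilon$. Then $h\le H$. Put $\delta=c'\varepsilon$ for a small constant $c'$, and

$$\varphi_\theta=\sum_{B\in\mathcal Q_H}\theta_B\psi_B,\qquad\theta_B\in\{-1,1\}.$$

Split $\pi_\xi=\pi^{\rm c}+\pi^{\rm f}$ into the *coarse* levels $\ell>h$ and the *fine* levels $\ell\le h$, so that $|\pi^{\rm f}|\le Ch^\alpha$. Outcomes take values in $\{-1,1\}$. All label means below lie in $[-1/2,1/2]$, where the Kullback–Leibler divergence (KL) is at most a constant times the squared difference of the means.

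In each construction, $u$ is determined on $B$ by $\theta_B$, and flipping $\theta_B$ changes it by at least $c\delta^2H^d$ in squared $L^2$ norm. Assouad's lemma [16] then gives a risk of at least $c\delta^2$, provided that each such flip changes the law of the data by at most $1/2$ in total variation. The laws may be mixtures over nuisance parameters. By Pinsker's inequality, KL bounds of order $c'^2$ suffice.

**Case 1: $\varepsilon=n^{-1/\nu_1}$.** Fix $\xi$ and take

$$\pi=\pi_\xi,\qquad u=\delta\varphi_\theta,\qquad\mu=-u\pi^{\rm c}.$$

Then $\|u\|_{C^\gamma}\le Cc'$ and

$$\|\mu\|_{C^\beta}\le C\delta\sum_{\ell>h}\ell^\alpha(\ell\wedge H)^{-\beta}\le C\delta(H^{-\beta}+h^{-s})\le Cc'.\tag{11}$$

Since $m=u\pi^{\rm f}$, a flip costs KL at most $Cn\delta^2H^dh^{2\alpha}\le Cc'^2$. This bound holds even when $\pi$ is known.

**Case 2: $\varepsilon=\tilde n^{-1/\nu_1}$.** Fix $\xi$ and take $u_0=1/4$,

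$$\pi=\pi^{\rm c}+(1+\delta\varphi_\theta)\pi^{\rm f},\qquad u=\frac{u_0}{1+\delta\varphi_\theta},\qquad\mu=(u_0-u)\pi^{\rm c}.$$

The terms of $\delta\varphi_\theta\pi^{\rm f}$ satisfy (10) with an extra factor $C\delta$, so $\pi\in\mathcal R_\alpha$ for small $c'$. Derivatives of $u-u_0$ of order $j$ are $O(\delta H^{-j})$, so $\|u\|_{C^\gamma}\le L$ and (11) still holds. Now $m=u_0\pi_\xi$ does not depend on $\theta$. A flip affects only the treatment sample and costs KL at most $C\tilde n\delta^2H^dh^{2\alpha}\le Cc'^2$.

**Case 3: $\varepsilon=(n\tilde n)^{-1/\nu_2}$.** Use the construction of Case 1 with independent uniform fine signs. Fix $B$, condition on the signs outside $B$, and let $P_\pm$ be the laws of the data for $\theta_B=\pm1$.

If a uniform sign generates an observation with density $f_+$ or $f_-$, its posterior mean $\bar\xi$ satisfies

$$\mathbf E\bar\xi^{\,2}=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\mathrm{KL}(f_+\|f_-).\tag{12}$$

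Revealing the other signs can only increase this second moment. Hence, for a fine cube $Q\subseteq B$ of side $\ell$,

$$\mathbf E\big(\mathbf E[\xi_Q\mid\text{data}]\big)^2\le C(\tilde n+n\delta^2)\ell^{2\alpha+d}.$$

Supports are disjoint within a level. Minkowski's inequality across levels gives, under either $P_\pm$,

$$J:=\mathbf E\int_B\big(\mathbf E[\pi^{\rm f}(x)\mid\text{data}]\big)^2dx\le C(\tilde n+n\delta^2)H^dh^{4\alpha+d}.$$

By Jensen's inequality, conditioning on only part of the data gives a value at most $J$.

Each sample has the same marginal law under $P_+$ and $P_-$. For the outcomes, this holds because flipping $\theta_B$ is equivalent to flipping all fine signs in $B$. We compare both laws with one reference law $P_0$, under which the two samples are independent.

- If $n\delta^2\le\tilde n$, let $P_0$ keep the treatment marginal and draw outcomes with $m$ replaced by zero on $B$. Apply the chain rule with the treatment sample first. Each new feature is independent of the past and of the signs, so each outcome contributes at most $C\delta^2J$. Thus $\mathrm{KL}(P_\pm\|P_0)\le Cn\delta^2J$.
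- If $n\delta^2>\tilde n$, let $P_0$ keep the outcome marginal and draw treatments with $\pi^{\rm f}$ deleted on $B$. The chain rule with the outcome sample first gives $\mathrm{KL}(P_\pm\|P_0)\le C\tilde nJ$.

In both cases the divergence is at most $Cn\tilde n\delta^2H^dh^{4\alpha+d}\le Cc'^2$. The triangle inequality for total variation completes this case.

Finally, if $\alpha>\beta$, then $\pi_\xi\in C^\beta$ because $\sum_\ell\ell^{\alpha-\beta}<\infty$. The two indistinguishable laws in Appendix A then give a constant lower bound. ∎

## H Lower Bound in Theorem 3

Take $p$ uniform and $\pi=\pi_\xi$, with independent uniform signs at all levels. First let $\alpha<\beta+d/2$. Choose levels $h\le H$ satisfying (9), and set $u=\delta\varphi_\theta$ with $\delta=c'H^\gamma$. We use binary outcomes and Assouad's lemma as in Appendix G. The baseline may no longer depend on $\xi$, so we give it independent random coefficients.

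**The prior on the baseline.** Call every coarse level *masked*. If $\alpha>\beta$, call the fine levels masked as well. A window overlaps $k_\ell=\max(1,H/\ell)^d$ cubes of level $\ell$. For masked levels, put

$$I_\ell=\delta^2k_\ell\,\ell^{2\alpha}(\ell\wedge H)^{-2\beta}w_\ell,\qquad w_\ell=\begin{cases}1,&\ell>h,\\ n\ell^{2\alpha+d},&\ell\le h,\end{cases}\qquad S=\sum_{\ell\text{ masked}}I_\ell^{1/3}.$$

In the ranges $\ell>H$, $h<\ell\le H$ and $\ell\le h$, the value of $I_\ell$ is, respectively,

$$\delta^2H^{-2\beta}\ell^{2\alpha},\qquad\delta^2H^d\ell^{-\nu},\qquad\delta^2H^dn\ell^{4\alpha-2\beta}.$$

The last range occurs only if $\alpha>\beta$, when $n\asymp h^{-2\alpha-d}$. Summing the geometric series gives

$$S^3\le C\delta^2(H^{-2\beta}+H^dh^{-\nu})\le Cc'^2.$$

Let the $\zeta_{B,Q}$ be i.i.d. and independent of $\xi$, with a density supported on $[-1,1]$ whose square root is Lipschitz on $\mathbb R$. Set

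$$a_\ell=c_4(\ell\wedge H)^\beta\frac{I_\ell^{1/3}}S,\qquad \mu=\sum_B\psi_B\sum_{\ell\text{ masked}}a_\ell\sum_{Q\in\mathcal Q_\ell}\zeta_{B,Q}\psi_Q .$$

The triangle inequality over levels gives $\|\mu\|_{C^\beta}\le Cc_4$. For small $c_4$ and $c'$, the outcome law lies in $\mathcal O$.

On $B$, a masked cube $Q$ contributes $A_Q\psi_B\psi_Q$ to $m$, where

$$A_Q=a_\ell\zeta_{B,Q}+c_2\delta\ell^\alpha\theta_B\xi_Q .$$

The two laws of $A_Q$ given $\theta_B\xi_Q=\pm1$ have squared Hellinger distance $\eta_\ell\le C\delta^2\ell^{2\alpha}/a_\ell^2$. By the choice of $a_\ell$,

$$\sum_{\ell\text{ masked}}k_\ell w_\ell\eta_\ell\le CS^3\le Cc'^2.\tag{13}$$

We flip $\theta_B$ first in the coarse terms of $m$ and then in the fine terms. It suffices to show that each step costs $O(c')$ in total variation.

**Coarse terms.** Condition on $\xi$ and on all $\zeta$ except the coarse ones belonging to $B$. The data depend on the flip only through the coarse $A_Q$, which are conditionally independent. Squared Hellinger distance is subadditive over products, so (13) gives the bound.

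**Fine terms, $\alpha\le\beta$.** Given $\xi$ and $\zeta$, the KL is at most $Cn\delta^2H^dh^{2\alpha}$. This is at most $Cc'^2$ because $n\asymp h^{-2\beta-d}$.

**Fine terms, $\alpha>\beta$.** Condition on all signs and coefficients except the fine ones in $B$. Let $\mathcal T$ be the treatment sample and $\mathcal A$ the sequence of fine $A_Q$. The outcome sample is generated from $\mathcal A$ by the same kernel under both hypotheses. The marginal laws of $\mathcal T$ and of $\mathcal A$ are also the same under both. Comparing each joint law with the product of these marginals, it suffices to show that the mutual information $I(\mathcal T;\mathcal A)$ is $O(c'^2)$ under each hypothesis.

The chain rule and data processing give

$$I(\mathcal T;\mathcal A)\le\sum_QI(\mathcal T,\xi_{-Q};A_Q),$$

because the other coordinates of $\mathcal A$ are functions of $\xi_{-Q}$ and independent noise. Let $\bar\xi_Q=\mathbf E[\xi_Q\mid\mathcal T,\xi_{-Q}]$, and let $f_\pm$ be the densities of $A_Q$ given $\xi_Q=\pm1$. Given $(\mathcal T,\xi_{-Q})$, the density of $A_Q$ is

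$$\tfrac12(f_++f_-)+\tfrac12\bar\xi_Q(f_+-f_-).$$

By the first inequality in (12), its $\chi^2$ divergence from the marginal density is at most $\bar\xi_Q^{\,2}\eta_\ell$. Applying (12) to the treatment sample gives $\mathbf E\bar\xi_Q^{\,2}\le Cn\ell^{2\alpha+d}=Cw_\ell$. Since KL is at most $\chi^2$, (13) yields $I(\mathcal T;\mathcal A)\le Cc'^2$.

Assouad's lemma now gives $\mathfrak R_n\ge cH^{2\gamma}$, which is the claimed rate.

If $\alpha>\beta+d/2$, take $H=1$ and $\delta=c'$, and treat every level as coarse. Then $I_\ell=\delta^2\ell^{2\alpha-2\beta-d}$, so $S^3\le Cc'^2$. The argument for the coarse terms gives $\mathfrak R_n\ge c$ for every $n$. ∎
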